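# Exact Feasibility in the Mean for Stochastic Equality-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for nonconvex optimization under a constraint $\mathbb E_\xi[C(x;\xi)]=0$ meet the constraint only up to a tolerance. We show that finitely many samples suffice to produce a random point $X$ with $\mathbb E[C(X;\xi)]=0$ exactly, the expectation being over the output and a fresh sample. Under strong LICQ and finite variance, every stochastic $\epsilon$-KKT point can be converted into a stochastic $\mathcal O(\epsilon)$-KKT point with this property. In expectation, the conversion uses $\mathcal O(\epsilon^{-2})$ constraint values and $\mathcal O(1)$ Jacobians, so the total complexity remains $\mathcal O(\epsilon^{-3})$. A variant also attains the Cramér–Rao bound for the mean-square violation, including its constant. When the constraint function is bounded and LICQ holds only near the feasible set, we determine the cost of $\|\mathbb E[C(X;\xi)]\|\le\beta$ in terms of the tails of the noise. In that setting, $\beta=0$ can be guaranteed at finite expected cost if and only if the noise has a known bound. With $q$ moments the dependence on $\beta$ is $\Theta(\beta^{-1/(q-1)})$, and with bounded noise and a fixed budget it is $\Theta(\log(1/\beta))$.

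## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ f(x):=\mathbb E_\xi[F(x;\xi)]\quad\text{s.t.}\quad c(x):=\mathbb E_\xi[C(x;\xi)]=0, \tag{1.1}$$

where $f$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth, possibly nonconvex, and accessible only through samples. Parity requirements in fair learning [11] are a typical source of such constraints.

The complexity of finding an $\epsilon$-KKT point of (1.1) has improved quickly. Penalty and augmented Lagrangian methods need $\tilde{\mathcal O}(\epsilon^{-5})$ oracle calls [2, 9, 16]. Cui, Shi, Wang and Xiao [7] minimize $f+\rho\|c\|$ with an adaptive $\rho$. Under a strong linear independence constraint qualification (LICQ), they use $\mathcal O(\epsilon^{-3})$ gradients and $\mathcal O(\epsilon^{-5})$ constraint values. Assuming also Lipschitz Hessians, they later reduced the total to $\mathcal O(\epsilon^{-3})$ [8], which is the optimal order for unconstrained problems [3]. The method of [7] is exact in the sense that a finite $\rho$ suffices. Its output, like that of the other methods, is only approximately feasible.

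We ask whether the constraint itself can be met exactly. With noisy values one cannot ensure $c(X)=0$ in every run. But the constraint is an expectation and the output $X$ is random, so there is a natural requirement that is not ruled out:

$$\mathbb E[C(X;\xi)]=\mathbb E[c(X)]=0, \tag{1.2}$$

with $\xi$ independent of $X$. It says that the law of the output is a feasible randomized decision. The violations of independent outputs then average to zero. The objective also gains nothing to first order from infeasibility: for a KKT point $x^*$, expanding the Lagrangian gives $|\mathbb Ef(X)-f(x^*)|=\mathcal O(\mathbb E\|X-x^*\|^2)$.

For inequality constraints, zero violation is an established goal, and it is reached by tightening the constraint [1, 4]. An equality cannot be tightened. Randomized debiasing [5, 20] yields estimators with $\mathbb EX=x^*$, which does not imply (1.2) when $c$ is nonlinear. We know of no earlier method that achieves (1.2) for problem (1.1).

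Our construction draws on several older ideas. Shifting a constraint to cancel its residual goes back to Powell [19]. Jiang and Ye [14] adapt the right-hand side of a linear program to past errors, and obtain $\tilde{\mathcal O}(1/\epsilon)$ sample complexity for constrained Markov decision processes. Producing an exact law from a random number of samples is the subject of Bernoulli factories [15, 18]. Exactness of this kind is known for incentive constraints [12] and for the stationarity equations of an unknown Markov chain [17]. The obstruction caused by unbounded noise has precedents in nonnegative unbiased estimation [13] and in high-accuracy sampling [6].

### 1.1 Contributions

We give a general procedure that turns an approximate solver for the equations $c(x)=u$ into a method satisfying (1.2). It calls the solver a constant number of times in expectation (Theorem 2.1). For problem (1.1) it has the following consequences, none of which depends on $n$ or $m$.

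- **Global LICQ.** Finite variance suffices for (1.2). The procedure applies to the output of any optimizer and has lower-order cost (Theorem 4.1). A variant has asymptotically the smallest possible mean-square violation (Theorems 4.2 and 6.2).
- **Local LICQ.** Bounded noise suffices for (1.2), and no weaker tail bound does. For every tail bound, we give upper and lower bounds on the cost of bias $\beta$ that agree up to constant factors in the cost and in $\beta$ (Theorems 5.1 and 6.1).
- **Fixed budgets and finite sums.** With bounded noise and a fixed budget, the optimal bias is exponentially small but not zero. For a sum of $N$ components, exactness adds a term of order $\sqrt N$.

| Method | Setting | Bias | Oracle calls |
|---|---|---|---|
| [2, 9, 16] | nonsingularity | $\epsilon$ | $\tilde{\mathcal O}(\epsilon^{-5})$ |
| [7] | strong LICQ | $\epsilon$ | $\mathcal O(\epsilon^{-5})$ |
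| [8] | strong LICQ, Lipschitz Hessians | $\epsilon$ | $\mathcal O(\epsilon^{-3})$, expected |
| Corollary 4.1 | global LICQ | $0$ | $\mathcal O(\epsilon^{-3})$, expected |
| Theorem 5.1 | local LICQ, bounded noise | $0$ | $\mathcal O(\epsilon^{-3})$, expected |
| Corollary 5.1 | local LICQ, bounded noise | $\beta$ | $\mathcal O(\epsilon^{-3}+\log(1/\beta))$ |
| Corollary 5.1 | local LICQ, $q\ge2$ moments | $\beta$ | $\mathcal O(\epsilon^{-3}+\beta^{-1/(q-1)})$ |
| Corollary 5.2 | local LICQ, finite sum | $0$ | $\mathcal O(\epsilon^{-3}+\sqrt N)$, expected |

Table 1: Total cost of a stochastic $\epsilon$-KKT point. "Bias" is the guaranteed bound on $\|\mathbb Ec(X)\|$. In the last three rows the second term is necessary.

### 1.2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|W\|_{L^2}=(\mathbb E\|W\|^2)^{1/2}$. The projection onto the centered ball of radius $t$ is $\Pi_t$. For $A\in\mathbb R^{n\times m}$, such as $\nabla c(x)$, let $\mu(A)=\min_{\|v\|=1}\|Av\|$. The KKT residual is

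$$\mathcal R(x)=\big(\chi(x)^2+\|c(x)\|^2\big)^{1/2},\qquad \chi(x)=\min_\lambda\|\nabla f(x)+\nabla c(x)\lambda\|.$$

**Definition 1.1.** A random point $X$ is a *stochastic $\epsilon$-KKT point* if $\|\mathcal R(X)\|_{L^2}\le\epsilon$. Its *bias* is $\|\mathbb Ec(X)\|$, and it is *mean-feasible* if its bias is zero.

The first notion implies those of [7, 8]. The next two assumptions are in force throughout.

**Assumption 1.1.** We have $\|\nabla f\|\le G$ on $\mathbb R^n$. A point $x^0$ is given with $f(x^0)-\inf f\le\Delta$ and $\|c(x^0)\|\le H$, where $H>0$.

**Assumption 1.2.** The triple $Z=(\nabla F,\nabla C,C)$ is unbiased for $z=(\nabla f,\nabla c,c)$, and there are $\sigma,L>0$ such that, for all $x,y$,

$$\mathbb E\|Z(x;\xi)-z(x)\|^2\le\sigma^2,\qquad \mathbb E\|Z(x;\xi)-Z(y;\xi)\|^2\le L^2\|x-y\|^2 .$$

In particular, $\nabla f$, $\nabla c$ and $c$ are $L$-Lipschitz. The papers [7, 8] also require bounded $c$ and strong LICQ along the iterates. These cannot both hold on all of $\mathbb R^n$, as Lemma 3.1 shows. We therefore consider two alternative hypotheses on the problem.

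**Assumption 1.3 (global LICQ).** $\mu(\nabla c(x))\ge\nu>0$ for all $x$.

**Assumption 1.4 (local LICQ).** $\|c\|\le B$ on $\mathbb R^n$, and $\mu(\nabla c)\ge\nu>0$ on $\Omega:=\{x:\|c(x)\|\le2H\}$.

The second allows compact feasible sets such as spheres. The constants in the assumptions are known to the algorithms. The letter $K$ denotes positive quantities that depend only on these constants and may change from line to line.

### 1.3 Outline

Section 2 presents the general method, and Section 3 the subproblem solver. Section 4 analyzes the global case. Section 5 treats local LICQ, fixed budgets and finite sums. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 A randomly stopped method with shifted constraints

Suppose that we can approximately solve $c(x)=u$ for any shift $u$ with $\|u\|<r$, where $r\in(0,\infty]$. Round $k$ computes a candidate $x_k$ and returns it with some probability. Otherwise it changes the shift, so that later rounds cancel the error just made. One can read $u_k/2$ as the mean constraint value that the remaining rounds must deliver.

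The difficulty arises when $r<\infty$. The amount still owed is divided by the survival probability in every round, and noise can push it beyond the range of the solver. Truncating the estimates, as in [7], would leave a bias. We instead cut a batch short when its partial sum grows large, and reduce the stopping probability in proportion. We also let that probability vanish as $\|u_k\|$ approaches $r$.

The method uses a main solver $\mathcal S$ and a backup solver $\mathcal S'$, both randomized. Given the past and $x_k$, it can draw i.i.d. samples $Y_{k,i}$, whose conditional mean we denote by $\bar c_k$. By default $Y_{k,i}=C(x_k;\xi_{k,i})$, so that $\bar c_k=c(x_k)$.

**Algorithm 2.1**

**Input:** radius $r$, a bounded deterministic sequence of batch limits $n_k$, solvers $\mathcal S,\mathcal S'$.

Set $u_1=0$. For $k=1,2,\dots$:

- **Step (a).** Set $x_k=\mathcal S(u_k)$ if no earlier round was flagged, and $x_k=\mathcal S'(u_k)$ otherwise.
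- **Step (b).** Form $e_{k,j}=n_k^{-1}\sum_{i\le j}(Y_{k,i}-u_k)$ for $j=1,\dots,n_k$ in turn. At the first $j$ with $\|e_{k,j}\|>r/16$, stop sampling, *flag* the round and set $j_k=j$. If there is no such $j$, set $j_k=n_k$.
- **Step (c).** Set
$$e_k=e_{k,j_k},\quad \theta_k=\frac{j_k}{n_k},\quad s_k=1-\frac{\|u_k\|}r,\quad a_k=\frac{s_k}4,\quad h_k=a_k\theta_k.$$
With probability $h_k$, set $\tau=k$ and **return** $X=x_k$. Otherwise continue with
$$u_{k+1}=\frac{(1-2h_k)u_k-2a_ke_k}{1-h_k}. \tag{2.1}$$

If $r=\infty$, no round is flagged, $h_k=1/4$, and $u_{k+1}=\frac23(u_k-e_k)$.

For the analysis, draw all $n_k$ samples in each round and run the recursion forever, ignoring the stopping coins. Let $\mathcal F_k$ be the history of this process before round $k$, and write $\mathbb E_k=\mathbb E[\cdot\mid\mathcal F_k]$. Define

$$w_k=\prod_{j<k}(1-h_j),\qquad I_k=\mathbf 1\{\text{no round before }k\text{ is flagged}\},\qquad e_k^*=\max_{j\le n_k}\|e_{k,j}\|.$$

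Given the whole process, the events $\{\tau\ge k\}$ and $\{\tau=k\}$ have probabilities $w_k$ and $w_kh_k$. We use three conditions.

- **(C1)** $\|Y_{k,i}\|+r\le n_kr/16$ almost surely.
- **(C2)** $\mathbb P(e_k^*>r/16\mid\mathcal F_k)\le1/6$ on $\{I_k=0\}$.
- **(C3)** For some $\delta\ge0$, $(\mathbb E_k[(e_k^*)^2])^{1/2}\le1.01^k\delta+\|u_k\|/100$ on $\{I_k=1\}$.

The algorithm need not know $\delta$. To check (C2) and (C3) we use Doob's maximal inequality, which gives

$$\big(\mathbb E_k[(e_k^*)^2]\big)^{1/2}\le\big(\mathbb E_k\|\bar c_k-u_k\|^2\big)^{1/2}+\frac2{\sqrt{n_k}}\big(\mathbb E_k\|Y_{k,1}-\bar c_k\|^2\big)^{1/2}. \tag{2.2}$$

The first lemma shows that the shift never leaves the admissible ball, and that $w_k/s_k$ serves as a potential.

**Lemma 2.1.** *Suppose that $r=\infty$ or that (C1) holds. Then $s_k>0$ for all $k$, and*

$$\frac{w_{k+1}}{s_{k+1}}\le\frac{w_k}{s_k}\times\begin{cases}6/7&\text{if round }k\text{ is not flagged},\\ 12/11&\text{otherwise}.\end{cases}$$

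*In particular, $I_kw_k\le(6/7)^{k-1}$.*

*Proof.* For $r=\infty$ the factor is $3/4$. Let $r<\infty$, assume $s_k>0$, and put $t=\|u_k\|/r=1-s_k$. By (C1), each sample changes $e_{k,j}$ by at most $r/16$. Hence $\|e_k\|\le r/8$, and (2.1) gives

$$\frac{\|u_{k+1}\|}r\le\frac{(1-2h_k)t+a_k/4}{1-h_k}=t-\frac{a_k\theta_kt}{1-h_k}+\frac{a_k}{4(1-h_k)}\le t-a_k\theta_kt+\frac{a_k}3,$$

where we used $0\le h_k\le1/4$. Thus $s_{k+1}\ge s_k(11+3\theta_kt)/12>0$, and

$$\frac{(1-h_k)s_k}{s_{k+1}}\le\frac{12-3\theta_k(1-t)}{11+3\theta_kt}\le\frac{12}{11}.$$

In an unflagged round $\theta_k=1$, and the middle expression equals $(9+3t)/(11+3t)\le6/7$. The last claim follows from $w_1=s_1=1$ and $s_k\le1$. □

**Lemma 2.2.** *If (C3) also holds, there is an absolute constant $K_0$ such that*

$$\sum_{k\ge1}\mathbb E\big[I_kw_k\big(\|u_k\|^2+(e_k^*)^2\big)\big]\le K_0\delta^2 .$$

*Proof.* Let $U_k=\|I_ku_k\|_{L^2}$. By (C3), $\|I_ke_k^*\|_{L^2}\le1.01^k\delta+U_k/100$. By (2.1), $\|u_{k+1}\|\le\|u_k\|+\frac23e_k^*$. Since $I_{k+1}\le I_k$, we obtain $U_{k+1}\le1.01U_k+1.01^k\delta$, and so $U_k\le(k-1)1.01^{k-1}\delta$. The claim follows from $I_kw_k\le(6/7)^{k-1}$ and $\frac67\cdot1.01^2<1$. □

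**Theorem 2.1.** *Suppose either that $r<\infty$ and (C1)–(C2) hold, or that $r=\infty$ and (C3) holds. Then*

$$\mathbb P(\tau\ge k)\le2\cdot0.9^k\qquad\text{and}\qquad\mathbb E[\bar c_\tau]=0 .$$

*Whenever (C3) holds, $\mathbb E[I_\tau\|u_\tau\|^2]\le K_0\delta^2$. In that case we also have $\mathbb P(I_\tau=0)\le256K_0\delta^2/r^2$ if $r<\infty$, and $\mathbb E\|\bar c_\tau\|^2\le2K_0\delta^2$ if $r=\infty$.*

*Proof. Termination.* Let $V_k=(14/11)^{I_k}w_k/s_k$. On $\{I_k=1\}$, Lemma 2.1 gives $V_{k+1}\le\frac67V_k$ whether or not round $k$ is flagged, because $\frac{11}{14}\cdot\frac{12}{11}=\frac67$. On $\{I_k=0\}$, condition (C2) gives

$$\mathbb E_kV_{k+1}\le\Big(\frac56\cdot\frac67+\frac16\cdot\frac{12}{11}\Big)V_k\le0.9V_k .$$

Hence $\mathbb P(\tau\ge k)=\mathbb Ew_k\le\mathbb EV_k\le\frac{14}{11}0.9^{k-1}\le2\cdot0.9^k$.

*Moments.* We have $\mathbb E[I_\tau\|u_\tau\|^2]\le\sum_k\mathbb E[I_kw_k\|u_k\|^2]$ and

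$$\mathbb P(I_\tau=0)\le\sum_k\mathbb E\big[I_kw_k\mathbf 1\{e_k^*>r/16\}\big].$$

If $r=\infty$, then $\bar c_k-u_k=\mathbb E[e_k\mid\mathcal F_k,x_k]$, so $\mathbb E_k\|\bar c_k\|^2\le2\|u_k\|^2+2\mathbb E_k[(e_k^*)^2]$. All three bounds now follow from Lemma 2.2. In particular $\bar c_\tau$ is integrable when $r=\infty$. When $r<\infty$, it is bounded by (C1).

*Exactness.* The index $j_k$ is a bounded stopping time for the samples of round $k$. Wald's identity gives

$$\mathbb E[e_k\mid\mathcal F_k,x_k]=\mathbb E[\theta_k\mid\mathcal F_k,x_k]\,(\bar c_k-u_k).$$

The quantities $w_k,a_k,u_k$ are $\mathcal F_k$-measurable. Using this and then (2.1),

$$\mathbb E[w_kh_k\bar c_k]=\mathbb E[w_k(h_ku_k+a_ke_k)]=\tfrac12\mathbb E[w_ku_k]-\tfrac12\mathbb E[w_{k+1}u_{k+1}].$$

Summing over $k$ and using $u_1=0$ yields $\mathbb E[\bar c_\tau]=-\frac12\lim_k\mathbb E[w_ku_k]$. If $r<\infty$, the limit is zero because $\|u_k\|<r$ and $\mathbb Ew_k\to0$. If $r=\infty$, it is zero by Lemma 2.2 and the Cauchy–Schwarz inequality. □

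**Remark 2.1.** The theorem uses no smoothness and no structure of the decision set. When $r<\infty$, exactness and termination hold however badly the main solver performs. Its accuracy affects only the quality of the output.

## 3 A stochastic continuation algorithm for the shifted subproblems

Starting from a point $y$, we change the constraint value by about $u$ through short normal steps. Sampled Jacobians may be singular, so we define

$$A^\sharp=A(A^\top A)^{-1}\ \text{ if }\mu(A)\ge\nu/2,\qquad A^\sharp=0\ \text{ otherwise}.$$

Then $\|A^\sharp\|_{\rm op}\le2/\nu$. Moreover, for every $J$ with $\mu(J)\ge\nu$,

$$\|J^\top A^\sharp-\mathrm{Id}\|_{\rm op}\le\tfrac2\nu\|A-J\|. \tag{3.1}$$

Indeed, in the first case $J^\top A^\sharp-\mathrm{Id}=(J-A)^\top A^\sharp$, and in the second $\|A-J\|>\nu/2$.

**Algorithm 3.1** $\mathrm{SHIFT}(y,u,\eta)$, with $\eta\in(0,1)$

1. Set $y^0=y$ and $\ell=\lceil4L\|u\|/(\eta\nu^2)\rceil$.
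2. For $j=0,\dots,\ell-1$, let $A_j$ be the average of $\lceil16\sigma^2/(\eta\nu)^2\rceil$ fresh samples $\nabla C(y^j;\xi)$, and set $y^{j+1}=y^j+A_j^\sharp u/\ell$.
3. Return $y^\ell$.

**Lemma 3.1.** *The point $x=\mathrm{SHIFT}(y,u,\eta)$ satisfies $\|x-y\|\le2\|u\|/\nu$ and costs at most $K\eta^{-2}(1+\|u\|/\eta)$ Jacobians. Suppose that Assumption 1.3 holds, or that Assumption 1.4 holds with $\|c(y)\|\le H$ and $\|u\|\le\nu H/(2L)$. Then*

$$\|c(x)-c(y)-u\|_{L^2}\le\eta\|u\|.$$

*Proof.* We may assume $u\ne0$. Each step has length at most $2\|u\|/(\nu\ell)$, and the cost follows from the parameters. In the local case $\|c(y^j)\|\le H+2L\|u\|/\nu\le2H$. So $\mu(\nabla c(y^j))\ge\nu$ in both cases. By Taylor's theorem and (3.1),

$$\Big\|c(y^{j+1})-c(y^j)-\frac u\ell\Big\|\le\Big(\frac2\nu\|A_j-\nabla c(y^j)\|+\frac{2L\|u\|}{\nu^2\ell}\Big)\frac{\|u\|}\ell .$$

Each term in parentheses has $L^2$ norm at most $\eta/2$. Sum over $j$. □

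Short moves preserve approximate stationarity. If $\mu(\nabla c(y))\ge\nu$, the least-squares multiplier at $y$ has norm at most $G/\nu$. Using the same multiplier at $x$ gives

$$\mathcal R(x)\le\mathcal R(y)+K\|x-y\|\qquad\text{for all }x. \tag{3.2}$$

The point $y$ can come from any optimizer. For the total complexity we use the following result. Its rate is that of [8], and Appendix A proves it under the present assumptions.

**Proposition 3.1.** *Under Assumption 1.3 or 1.4, for each $\epsilon\in(0,1]$ there is a method $\mathrm{BASE}(\epsilon)$ that returns a stochastic $\epsilon$-KKT point after at most $K\epsilon^{-3}$ oracle calls.*

## 4 Complexity analysis under global LICQ

**Theorem 4.1.** *Let Assumption 1.3 hold, and let $y\in\mathbb R^n$ and $\epsilon\in(0,1]$. Run Algorithm 2.1 with*

$$r=\infty,\qquad n_k=\lceil4\sigma^2/\epsilon^2\rceil,\qquad\mathcal S(u)=\mathrm{SHIFT}(y,u,1/100).$$

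*Then $\mathbb Ec(X)=0$, and*

$$\|X-y\|_{L^2}\le\frac{2\sqrt{K_0}}\nu\big(\|c(y)\|+\epsilon\big),\qquad\|\mathcal R(X)\|_{L^2}\le K\big(\mathcal R(y)+\epsilon\big).$$

*In expectation, the method uses $4\lceil4\sigma^2/\epsilon^2\rceil$ constraint values and at most $K(1+\|c(y)\|)$ Jacobians. It never samples the objective.*

*Proof.* By Lemma 3.1 and (2.2), condition (C3) holds with $\delta=\|c(y)\|+\epsilon$. Theorem 2.1 gives $\mathbb Ec(X)=0$ and $\mathbb E\|u_\tau\|^2\le K_0\delta^2$. The two estimates follow from $\|X-y\|\le2\|u_\tau\|/\nu$ and (3.2).

The count of values follows from $\mathbb E\tau=4$. The expected number of Jacobians is at most $K\sum_k\mathbb E[w_k(1+\|u_k\|)]$. This is at most $K(1+\delta)$ by Lemma 2.2 and the Cauchy–Schwarz inequality. □

Applying the theorem conditionally on the output of BASE, and rescaling $\epsilon$, gives the main complexity bound.

**Corollary 4.1.** *Under Assumption 1.3, a mean-feasible stochastic $\epsilon$-KKT point of (1.1) can be computed with $\mathcal O(\epsilon^{-3})$ oracle calls in expectation.*

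**Remark 4.1.** With $\rho=2\sqrt{K_0}\,G/\nu$, Theorem 4.1 gives

$$\mathbb Ec(X)=0,\qquad\mathbb Ef(X)\le f(y)+\rho\|c(y)\|+\rho\epsilon .$$

This is a finite-sample form of exact penalization. Every point can be exchanged for a feasible randomized decision whose objective value is at most the penalty function of [7], up to $\rho\epsilon$.

One might expect the removal of the bias to increase the random part of the violation. To leading order it does not. Let $\sigma_c^2=\sup_x\mathbb E\|C(x;\xi)-c(x)\|^2$.

**Theorem 4.2.** *Let Assumption 1.3 hold, and let $\epsilon\in(0,1]$. For each integer $N\ge\epsilon^{-2}$, there is a method using at most $N+K(\epsilon^{-3}+N^{3/4})$ oracle calls in expectation whose output satisfies*

$$\mathbb Ec(X)=0,\qquad\|\mathcal R(X)\|_{L^2}\le K\epsilon,\qquad\mathbb E\|c(X)\|^2\le\frac{\sigma_c^2}N+\frac{K\epsilon^2}{\sqrt N}.$$

*For $\epsilon=N^{-3/10}$, the cost is $(1+o(1))N$ and the last bound is $(\sigma_c^2+o(1))/N$.*

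*Proof.* Let $y=\mathrm{BASE}(\epsilon)$. Let $\hat c$ be the average of $N$ values $C(y;\xi)$, and put $\zeta=\hat c-c(y)$. Then $\mathbb E\zeta=0$, $\mathbb E\|\zeta\|^2\le\sigma_c^2/N$ and $\mathbb E\|\hat c\|^2\le K\epsilon^2$.

Condition on $(y,\hat c)$, and set $\eta=N^{-1/4}/200$. Run Algorithm 2.1 with $r=\infty$, $n_k=\lceil16L^2/(\eta\nu)^2\rceil$, and

$$\mathcal S(u)=\mathrm{SHIFT}(y,u-\hat c,\eta),\qquad Y_{k,i}=C(x_k;\xi_{k,i})-C(y;\xi_{k,i})+\hat c .$$

Now $\bar c_k=c(x_k)+\zeta$. By Lemma 3.1, the first term in (2.2) is at most $\eta\|u_k-\hat c\|$. So is the second, because $Y_{k,1}$ has conditional standard deviation at most $L\|x_k-y\|\le2L\|u_k-\hat c\|/\nu$. Hence (C3) holds with $\delta=2\eta\|\hat c\|$, and Theorem 2.1 gives

$$\mathbb E[c(X)+\zeta\mid y,\hat c]=0,\qquad\mathbb E[\|c(X)+\zeta\|^2\mid y,\hat c]\le8K_0\eta^2\|\hat c\|^2 .$$

It follows that $\mathbb Ec(X)=0$ and $\mathbb E\|c(X)\|^2=\mathbb E\|\zeta\|^2+\mathbb E\|c(X)+\zeta\|^2$, which gives the stated bound.

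The residual estimate follows from $\|X-y\|\le2\|u_\tau-\hat c\|/\nu$ and (3.2). As in Theorem 4.1, the conditional expected cost of Algorithm 2.1 is at most $K\eta^{-2}(1+\|\hat c\|/\eta)$. Its mean is at most $KN^{3/4}$. □

## 5 Extensions to local LICQ, fixed budgets and finite sums

Assumption 1.4 holds throughout this section. Large shifts can no longer be realized, so a very large sample cannot be offset in a later round. The tails of the noise therefore enter the complexity.

**Assumption 5.1.** A nonincreasing function $M:(0,\infty)\to[0,\infty)$ is known, with $M(\beta)\le\sigma^2/(4\beta)$, such that

$$\mathbb E\big(\|C(x;\xi)-c(x)\|-M(\beta)\big)_+\le\beta\qquad\text{for all }x\text{ and }\beta>0 .$$

This is no restriction: $M(\beta)=\sigma^2/(4\beta)$ always works, since $(a-t)_+\le a^2/(4t)$. A bound on the $q$th moment, $q\ge2$, permits $M(\beta)=\mathcal O(\beta^{-1/(q-1)})$. We set $M(0)=\sup_{\beta>0}M(\beta)$. If it is finite, it bounds the noise almost surely.

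### 5.1 Local LICQ

**Theorem 5.1.** *Let Assumptions 1.4 and 5.1 hold. Let $0<\epsilon\le1$ and $0\le\beta\le\epsilon$, with $M(\beta/40)<\infty$. From any $y\in\mathbb R^n$ one can compute $X$ with*

$$\|\mathbb Ec(X)\|\le\beta/2,\qquad\|\mathcal R(X)\|_{L^2}\le K\big(\mathcal R(y)+\epsilon\big),$$

*using at most $K(\epsilon^{-2}+M(\beta/40))$ constraint oracle calls in expectation. In particular, under bounded noise, a mean-feasible stochastic $\epsilon$-KKT point costs $\mathcal O(\epsilon^{-3})$ calls in expectation.*

*Proof.* Set $r=\nu H/(2L)$, which is at most $H/2$ because $\nu\le L$. Set

$$\epsilon_k=\min\Big\{1.01^k\epsilon,\frac r{400}\Big\},\qquad\beta_k=\min\Big\{\frac{1.01^k\beta}{40},\frac r{400}\Big\},$$

$$Y_{k,i}=\Pi_{B+M(\beta_k)}C(x_k;\xi_{k,i}),\qquad n_k=\Big\lceil\max\Big\{\frac{4\sigma^2}{\epsilon_k^2},\frac{16(B+M(\beta_k)+r)}r\Big\}\Big\rceil .$$

Then (C1) holds. Since $\|c\|\le B$, Assumption 5.1 gives $\|\bar c_k-c(x_k)\|\le\beta_k$. Since the projection is nonexpansive, $Y_{k,1}$ has conditional variance at most $\sigma^2$.

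Let $\mathcal S(u)=\mathrm{SHIFT}(y,u,1/100)$. The backup solver computes a fresh point $y'=\mathrm{BASE}(\min\{1,r/1000\})$ for the zero objective, and returns $\mathrm{SHIFT}(y',u,1/100)$. Each call to either solver costs at most $K$.

*Condition (C2).* With probability at least $24/25$, we have $\|c(y')\|\le r/200$. Conditionally on the past and such a $y'$, Lemma 3.1 and (2.2) bound the $L^2$ norm of $e_k^*$ by

$$\frac r{200}+\frac r{100}+\beta_k+\epsilon_k\le\frac r{50}.$$

A backup round is therefore flagged with probability at most $1/25+(16/50)^2<1/6$.

*Bias and cost.* Theorem 2.1 now gives

$$\|\mathbb Ec(X)\|=\|\mathbb E[c(x_\tau)-\bar c_\tau]\|\le\mathbb E\beta_\tau\le\frac\beta{40}\sum_{k\ge1}2\cdot0.909^k\le\frac\beta2 .$$

It also gives $\mathbb E\tau\le18$. The cost bound follows from $M(\beta_k)\le M(\beta/40)+100\sigma^2/r$.

*Residual.* We have $\mathcal R\le G+B$ everywhere. If $\|c(y)\|>H$, then $\mathcal R(X)\le(G+B)\mathcal R(y)/H$. Otherwise Lemma 3.1 and (2.2) give (C3) with $\delta=\|c(y)\|+2\epsilon$. By (3.2) and Theorem 2.1,

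$$\mathbb E\mathcal R(X)^2\le2\mathcal R(y)^2+K\,\mathbb E[I_\tau\|u_\tau\|^2]+(G+B)^2\,\mathbb P(I_\tau=0)\le K(\mathcal R(y)+\epsilon)^2 .$$

For the last claim, take $\beta=0$ and obtain $y$ from Proposition 3.1. □

### 5.2 Fixed budgets

The tolerances above grow with $k$, so later rounds are cheaper than earlier ones. This gives a bound on the cost of every run.

**Corollary 5.1.** *Let $0<\beta\le\epsilon\le1$. Bias at most $\beta$ and the residual bound of Theorem 5.1 can be achieved within a deterministic budget. The budget is $\mathcal O(\epsilon^{-2}+\log(1/\beta))$ for bounded noise, and $\mathcal O(\epsilon^{-2}+\beta^{-1/(q-1)})$ for noise with a bounded $q$th moment.*

*Proof.* Choose $k_0=\mathcal O(1+\log(1/\beta))$ with $2\cdot0.9^{k_0}\le\beta/(4B)$. If the method has not stopped after $k_0$ rounds, return $y$. This changes $\mathbb Ec(X)$ by at most $\beta/2$, and adds at most $\mathcal R(y)^2$ to $\mathbb E\mathcal R(X)^2$. The cost is at most

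$$K\sum_{k\le k_0}\Big(1+1.01^{-2k}\epsilon^{-2}+M(1.01^k\beta/40)\Big),$$

which has the stated order in both cases. □

### 5.3 Finite-sum case

Let $\xi$ be uniform on $N$ indices. The variance bound implies $\|C(x;\xi)-c(x)\|\le\sigma\sqrt N$, so Theorem 5.1 applies with $\beta=0$.

**Corollary 5.2.** *In the finite-sum case, a mean-feasible stochastic $\epsilon$-KKT point costs $\mathcal O(\epsilon^{-3}+\sqrt N)$ component evaluations in expectation.*

For large $N$, the law of the output is thus exactly feasible for the full data set, although the method reads only a small part of it.

## 6 Lower bounds

The bounds below apply to all randomized algorithms that halt almost surely, even those that observe $\xi$ itself. We first use the scalar instances

$$F=0,\qquad C(x;\xi)=\tanh x-\xi,\qquad|\mathbb E\xi|\le\tfrac14,\qquad\operatorname{Var}\xi\le4. \tag{6.1}$$

They satisfy Assumptions 1.1, 1.2 and 1.4 with $x^0=0$, $H=1/4$, $\nu=7/16$ and $\sigma=L=B=2$. Indeed, $|\tanh x|\le3/4$ on $\Omega$. Part (a) below adapts a rare-outlier argument of the kind used for sampling in [6].

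**Theorem 6.1.** *Consider the instances (6.1).*

*(a) Fix $M$ as in Assumption 5.1, and let $0<\beta\le1/16$ with $M(8\beta)\ge1$. An algorithm with bias at most $\beta$ on all instances obeying this tail bound draws at least $M(8\beta)/4$ samples in expectation when $\xi\equiv0$. Hence, if $M(0)=\infty$, no mean-feasible algorithm has finite expected cost. On the class with $q$th central moment at most one, $q\ge2$, the lower bound is $\frac14(8\beta)^{-1/(q-1)}$.*

*(b) For finite sums with $N\ge16$ components, a mean-feasible algorithm needs at least $\sqrt N/2$ evaluations in expectation.*

*(c) An algorithm that never draws more than $N\ge1$ samples has bias at least $16^{-N}$ on some instance with $|\xi|\le2$.*

*Proof.* (a) Let $T=M(8\beta)$ and $p=4\beta/T$. In instance 0, let $\xi\equiv0$. In instance 1, let $\xi=T$ with probability $p$, and $\xi=0$ otherwise.

Instance 1 has mean $4\beta\le1/4$ and variance at most $4\beta T\le\sigma^2/8$. Its centered noise is bounded by $T$ and has mean absolute value at most $8\beta$. The first fact gives the tail bound at levels up to $8\beta$, and the second gives it at higher levels.

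Run the algorithm on both instances with the same internal randomness. Let $X_0,X_1$ be the outputs, and let $N_0$ be the number of samples in run 0. The runs agree unless one of the first $N_0$ samples of instance 1 is nonzero, which has probability at most $p\,\mathbb EN_0$. The two bias guarantees therefore give

$$2\beta\le\mathbb E\tanh X_1-\mathbb E\tanh X_0\le2p\,\mathbb EN_0 .$$

Thus $\mathbb EN_0\ge T/4$. For a mean-feasible algorithm, let $\beta\downarrow0$. For the moment class, take $T=(8\beta)^{-1/(q-1)}$, so that $\mathbb E|\xi-\mathbb E\xi|^q\le2pT^q=1$.

(b) In instance 1, give one uniformly random component the value $\xi=\sqrt N$, and give the others the value zero. The same coupling yields $N^{-1/2}\le2\,\mathbb EN_0/N$.

(c) Let $\xi\in\{-2,2\}$ have mean $t\in[-2,2]$. Summing over sample sequences shows that $P(t)=\mathbb E_t\tanh X$ is a polynomial of degree at most $N$, with $|P|\le1$ on $[-2,2]$. Let $\beta$ be the maximum of $|t-P(t)|$ over $|t|\le1/4$, which is the worst bias among these instances. The extremal growth property of the Chebyshev polynomial $T_N$ gives

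$$1\le2-P(2)\le\beta\,T_N(8)\le16^N\beta.\qquad\square$$

The constant in Theorem 4.2 is also optimal. The following is a form of Wolfowitz's sequential Cramér–Rao inequality [21], and we include a short proof.

**Theorem 6.2.** *Let $F=0$ and $C(x;\xi)=x-\xi$, with $\xi\sim\mathcal N(t,\sigma_c^2)$ and $|t|\le1$. Suppose that, for all such $t$, an algorithm is mean-feasible, uses at most $N$ samples in expectation, and satisfies $\mathbb E|c(X)|^2\le V$. Then $V\ge\sigma_c^2/N$.*

*Proof.* Let $p_0,p_t$ be densities of the output laws for the means $0$ and $t$, with respect to a common measure. By Wald's identity and data processing, their symmetrized relative entropy satisfies $\int(p_t-p_0)\log(p_t/p_0)\le Nt^2/\sigma_c^2$. Mean feasibility gives $t=\int(x-t/2)(p_t-p_0)$. Using the Cauchy–Schwarz inequality and $(a-b)^2/(a+b)\le\frac12(a-b)\log(a/b)$,

$$t^2\le\int(x-t/2)^2(p_t+p_0)\int\frac{(p_t-p_0)^2}{p_t+p_0}\le\Big(2V+\frac{t^2}2\Big)\frac{Nt^2}{2\sigma_c^2}.$$

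Divide by $t^2$ and let $t\to0$. □

## 7 Conclusion

Nonlinear expectation equality constraints can be satisfied exactly by a randomized decision computed from finitely many samples. Under global LICQ, this affects neither the $\mathcal O(\epsilon^{-3})$ complexity nor the leading constant of the mean-square violation. Under local LICQ, its cost is determined by the tails of the noise.

The guarantee concerns the law of the output, and individual runs still violate the constraint at the statistical scale. Our methods require known problem constants, and we have not optimized the absolute constants or tested the methods numerically. Whether a deterministic budget can give zero bias under global LICQ remains open.

## Appendix

### A Proof of Proposition 3.1

We combine the tangential and normal steps of [7], Fletcher's merit function as used in [8], and the recursive estimator of [10]. An acceptance test keeps the iterates in $\Omega=\{\|c\|\le2H\}$, where $\mu(\nabla c)\ge\nu$ under either assumption.

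*The direction.* For $\hat z=(g,A,v)$, define

$$D(\hat z)=\Pi_{D_0}\big(-g+A^\sharp(A^\top g-v)\big),\qquad D_0=G+2H/\nu .$$

On $\Omega$, let $\lambda=-(\nabla c^\sharp)^\top\nabla f$ and $p=\nabla f+\nabla c\,\lambda$, so that $\|p\|=\chi$. For exact data the projection is inactive, and $d:=D(z)=-p-\nabla c^\sharp c$. Hence $\langle p,d\rangle=-\chi^2$ and $\nabla c^\top d=-c$. For $x,x'\in\Omega$ and any $\hat z$,

$$\|D(\hat z)-d(x)\|\le K\|\hat z-z(x)\|,\qquad\|\lambda(x')-\lambda(x)\|\le K\|x'-x\|. \tag{A.1}$$

When the triples differ by at most $\nu/2$, this follows by applying $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$ to the Gram matrices. Otherwise it follows from $\|D\|\le D_0$ and $\|\lambda\|\le G/\nu$.

*The method.* Fix a step size $\gamma\le\min\{1,H/(LD_0^2)\}$ and an integer $b\ge1$. Let $\hat z^0$ be the average of $b$ samples of $Z(x^0;\xi)$. For $t=0,\dots,b^2-1$:

1. Set $\tilde x=x^t+\gamma D(\hat z^t)$.
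2. Form $2b+1$ independent averages of $\lceil64\sigma^2/(\gamma H)^2\rceil$ values $C(\tilde x;\xi)$. If the median of their norms is at most $2H-\gamma H/4$, set $x^{t+1}=\tilde x$. Otherwise set $x^{t+1}=x^t$.
3. With $\bar Z$ the average over one fresh batch of $b$ samples, set
$$\hat z^{t+1}=\bar Z(x^{t+1})+(1-1/b)\big(\hat z^t-\bar Z(x^t)\big).$$

Return $y=x^t$ for a uniformly random $t<b^2$.

Call a test *accurate* if its median is within $\gamma H/4$ of $\|c(\tilde x)\|$. By the Chebyshev and Hoeffding inequalities, each test is inaccurate with probability at most $e^{-b/4}$. Let $J_t$ indicate that all tests before step $t$ were accurate. Then $x^t\in\Omega$ on $\{J_t=1\}$. Write $\mathcal R_t=\mathcal R(x^t)$ and $\omega_t=\|\hat z^t-z(x^t)\|$. By (A.1),

$$J_t\|x^{t+1}-x^t\|\le K\gamma J_t(\mathcal R_t+\omega_t). \tag{A.2}$$

Until $\gamma$ is fixed below, $K$ does not depend on it.

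*Descent.* Let $\psi=f+\lambda^\top c+\frac\rho2\|c\|^2$ on $\Omega$. We claim that, for a suitable constant $\rho$ and all small $\gamma$,

$$\psi(x^{t+1})\le\psi(x^t)-\tfrac\gamma2\mathcal R_t^2+K\gamma\omega_t^2\qquad\text{on }\{J_{t+1}=1\}. \tag{A.3}$$

Suppose first that the step $s=\tilde x-x^t$ is accepted. Expand $f+\lambda(x^t)^\top c$ and $\|c\|^2$ by Taylor's theorem, and bound $(\lambda(\tilde x)-\lambda(x^t))^\top c(\tilde x)$ by (A.1). With $p,c,\nabla c,\chi$ evaluated at $x^t$,

$$\begin{aligned}\psi(\tilde x)-\psi(x^t)&\le\langle p+\rho\nabla c\,c,s\rangle+K\|s\|\|c\|+K(1+\rho)\|s\|^2\\&\le-\gamma(\chi^2+\rho\|c\|^2)+K_1\gamma\mathcal R_t\|c\|+K(1+\rho)\big(\gamma\mathcal R_t\omega_t+\gamma^2\mathcal R_t^2+\gamma^2\omega_t^2\big),\end{aligned}$$

where $K_1$ does not depend on $\rho$. Take $\rho=1+K_1^2$. The first two terms are then at most $-\frac34\gamma\mathcal R_t^2$, and Young's inequality gives (A.3).

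If the step is rejected, then

$$2H-\tfrac12\gamma H<\|c(\tilde x)\|\le2H(1-\gamma)+K\gamma\omega_t+\tfrac12L\gamma^2D_0^2\le2H-\tfrac32\gamma H+K\gamma\omega_t .$$

Thus $\omega_t\ge H/K$, and so $\mathcal R_t^2\le G^2+4H^2\le K\omega_t^2$. Again (A.3) holds.

*Summation.* Let $S_{\mathcal R}=\sum_{t<b^2}\mathbb E[J_t\mathcal R_t^2]$ and $S_\omega=\sum_{t<b^2}\mathbb E[J_t\omega_t^2]$, both of which are finite. We have $\psi(x^0)-\inf_\Omega\psi\le K$. At most one index has $J_t\ne J_{t+1}$, and $\mathcal R_t\le K$ at that index. Summing (A.3) therefore gives

$$S_{\mathcal R}\le K/\gamma+KS_\omega .$$

Conditionally on everything before the batch in step 3, Assumption 1.2 gives

$$\mathbb E[\omega_{t+1}^2\mid\cdot\,]\le\Big(1-\frac1b\Big)\omega_t^2+\frac{2\sigma^2}{b^3}+\frac{2L^2}b\|x^{t+1}-x^t\|^2 .$$

Multiply by $J_{t+1}\le J_t$ and sum. Using $\mathbb E\omega_0^2\le\sigma^2/b$ and (A.2),

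$$S_\omega\le3\sigma^2+K\gamma^2(S_{\mathcal R}+S_\omega).$$

For a sufficiently small constant $\gamma$, these two inequalities imply $S_{\mathcal R}\le K$.

Finally, every step has length at most $D_0$, so $\mathcal R_t\le Kb^2$ in every run. Therefore

$$\mathbb E\mathcal R(y)^2\le Kb^{-2}+Kb^4\cdot b^2e^{-b/4}\le Kb^{-2}.$$

The method makes at most $Kb^3$ oracle calls. Take $b=\lceil K/\epsilon\rceil$. □
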